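\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\Supp}{\mathrm{Supp}\,}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}~~}
\newcommand{\done}{\hfill$\Box$\par\medskip}

\title{On the Maximum Length of Locally MDS Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Call a $q$-ary code of distance $d$ containing the zero word
\emph{$R$-locally MDS} if the codewords supported in any $R$
coordinates form an MDS code of distance $d$. Let $L_q(d,R)$ be the
maximum length of such a code, linear or not. For fixed $R\geq d\geq3$
and every sufficiently large $q$, we prove that
$q+d-4\leq L_q(d,R)\leq q+d-2$. The upper value is exact if $q$ is
divisible by $1,2,\ldots,d-2$. The lower value is exact if $q$ is even
and $q-1$ has a prime factor at most $d-2$. Thus, for fixed
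$R\geq d\geq6$, the length bound of the MDS conjecture fails for
non-linear $R$-locally MDS codes over every large alphabet, prime
fields included. The conjecture for MDS codes themselves is not decided.
\end{abstract}

\section{Introduction}

An $(n,q^k,d)$ code over $A=\{0,1,\ldots,q-1\}$ is maximum distance
separable (MDS) when $d=n-k+1$. Write $M_q(k)$ for the greatest length
of such a code. The Main Conjecture says that for $2\leq k<q$ the
length is at most $q+1$, except that $q+2$ may occur when $q$ is even
and $k\in\{3,q-1\}$. For linear codes, Ball proved the following.

\head{Theorem 1.1} [2] If $q$ is prime and $2\leq k\leq q$, then a linear
MDS code of dimension $k$ over $\mathbb{F}_q$ has length at most $q+1$.
\medskip

The preprint [14] extends the linear result to all fields of
characteristic at least five. For general codes the conjecture is open.
Bush [4] showed that $M_q(k)\leq q+k-1$ for $k\geq2$, and arithmetic
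conditions on $q$ give improvements [1, 3]. Using the partition weight
enumerator of El-Khamy and McEliece [5], Yang and Zhang obtained the
following bounds for codes of high rate.

\head{Theorem 1.2} [13] (1) If $q\equiv4\pmod 6$, then $M_q(q-1)\leq q+2$.

(2) If $q$ is even, $l\geq1$, and $(l+2)!$ does not divide
$(q+l-1)\cdots(q+1)q(q-2)$, then $M_q(q-2)\leq q+l$.
\medskip

These bounds come from the codewords of minimum weight. The partition
weight enumerator also describes all higher weights, so it is natural to
ask whether examining further weights would lead to the Main Conjecture.
The following definition makes the question precise.

A code $C\subseteq A^n$ is \emph{$R$-locally MDS of distance $d$} if it
contains $\mathbf{0}$, distinct codewords have distance at least $d$, and
$$|\{c\in C:\Supp c\subseteq S\}|=q^{|S|-d+1}
\qquad\text{whenever } d-1\leq|S|\leq R.$$
Let $L_q(d,R)$ be the greatest length of such a code. Every MDS code
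containing $\mathbf{0}$ is $R$-locally MDS for all $R$. By M\"obius
inversion, an $R$-locally MDS code satisfies the formulas for all the
partition weight enumerators of an MDS code up to total weight $R$.

For linear codes the definition gives nothing new. If a linear code is
$d$-locally MDS, then any $d-1$ columns of its parity-check matrix are
independent and any $d$ are dependent, so the code is MDS. In this paper
we show that non-linear codes behave differently.

\head{Theorem 1.3} Let $R\geq d\geq3$. There is $q_0(d,R)$ such that for
every integer $q\geq q_0(d,R)$,
$$q+d-4\leq L_q(d,R)\leq q+d-2.$$
Moreover, for such $q$:

(1) if $q$ is divisible by $1,2,\ldots,d-2$, then $L_q(d,R)=q+d-2$;

(2) if $q$ is even and $q-1$ has a prime factor at most $d-2$, then
$L_q(d,R)=q+d-4$.
\medskip

The upper bounds follow from known counting arguments [6, 13]. The new
part is the existence of the codes. In particular, (2) shows that the
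obstruction found by Yang and Zhang cannot be strengthened by looking at
any fixed number of further weights. Even for $R=d$ the theorem gives new
bounds for the MDS constant-weight codes of Etzion [6, 11].

We construct the code one weight at a time, using Keevash's
decomposition theorem [9]. That theorem concerns injective maps, whereas
codewords must repeat symbols. Section 2 removes this restriction. The
Steiner systems behind Theorem 1.2 also impose divisibility conditions
at every weight. Section 3 shows that giving up two coordinates is
enough to satisfy all of them.

We now fix notation and state the two results that we use. Put
$[n]=\{1,\ldots,n\}$ and $A^*=A\setminus\{0\}$, and write $Y+i$ for
$Y\cup\{i\}$. Asymptotic notation refers to $n\to\infty$ with
$q=n+O(1)$. The distance and all weights are fixed, and $n$ is always
taken sufficiently large.

\head{Theorem 1.4} [8, 12] Let $0\leq t<v$ and $|V|\geq t+v$. For a
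$v$-set $Z\subseteq V$, let $K^t_Z$ be the indicator function of the
$t$-subsets of $Z$. An integer function $x$ on the $t$-subsets of $V$ is
an integer combination of the $K_Z^t$ if and only if
$\binom{v-|I|}{t-|I|}$ divides $\sum_{Y\supseteq I}x(Y)$ for every
$I\subseteq V$ with $|I|\leq t$.
\medskip

Fix a set $P$ of $p$ labels, a group $\Sigma$ of permutations of $P$, an
integer $1\leq a<p$, and a family $\mathcal{H}$ of sets of $a$-subsets
of $P$. A \emph{complex} is a nonempty family $\Phi$ of injections from
subsets of $P$ to a vertex set $V$, closed under restriction and under
$\psi\mapsto\psi\circ\sigma$ for $\sigma\in\Sigma$. A \emph{cell} is the
$\Sigma$-orbit $[\psi]$ of an injection whose domain has size $a$. For
$H\in\mathcal{H}$ and an injection $\phi:P\to V$, put
$$\phi(H)=\sum_{B\in H}[\phi|_B].$$
If $\phi\in\Phi$, we call $(H,\phi)$ a \emph{tile}. Its vertices are the
elements of $\phi(P)$, and in sums it stands for $\phi(H)$.

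\head{Theorem 1.5} [9] Let $\Phi$ be a complex on $\Theta(n)$ vertices and
$G$ a non-negative integer function on its cells. Suppose that:

(K1) $G$ is an integer combination of tiles.

(K2) The tiles with $\phi(H)\leq G$ can all be given weights
$\Theta(n^{a-p})$ so that each cell $c$ receives total weight
$(1+o(1))G(c)$.

(K3) Given $H\in\mathcal{H}$, a label $b$, and any fixed number of maps
in $\Phi$ which have distinct images and are undefined at $b$, there are
$\Omega(n)$ vertices $z$ with the following property. Extending any of
these maps by $b\mapsto z$ gives a map $\psi\in\Phi$, and $G([\psi])>0$
if the domain of $\psi$ belongs to $H$.

\noindent Then $G$ is a sum of tiles.

\head{Remark:} All estimates are meant to be uniform. This is the scalar
case of [9, Theorem 3.1], restated as [10, Theorem 4.18]. For each $H$,
take $\gamma_\theta=1$ if the image of $\theta$ belongs to $H$, and
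$\gamma_\theta=0$ otherwise. The only non-zero atom on an orbit is the
all-one vector, so $\gamma$ is elementary. Condition (K2) is regularity,
and (K3), applied one vertex at a time, gives extendability.

\section{Codewords of a Given Weight}

Call a family $\Phi$ of maps \emph{extendable} if, for each label $b$,
any fixed number of its maps undefined at $b$ have $\Omega(n)$ common
extensions $b\mapsto z$ in $\Phi$. Our first lemma is a form of the
usual cone construction.

\head{Lemma 2.1} Let $\Phi\subseteq\Phi^+$ be nonempty families of maps,
closed under restriction and under a group $\Sigma$ acting on the labels,
with $\Phi$ extendable. The number of labels may grow with $n$. Suppose
that $\Sigma$ is trivial or that all maps in $\Phi^+$ are injective.
Then to each $\psi\in\Phi^+$ with a domain of bounded size one can assign
an integer combination $\Pi\psi$ of maps in $\Phi$ with the same domain,
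so that $\Pi$ fixes the maps in $\Phi$ and commutes with restriction and
with $\Sigma$.

\head{Proof:} Use induction on the size of the domain $B$, keeping the
number of terms bounded. Put $\Pi\psi=\psi$ for $\psi\in\Phi$. For one
$\psi$ in each other orbit, put
$$\Pi\psi=\sum_{\emptyset\neq E\subseteq B}(-1)^{|E|+1}\,
\Pi(\psi|_{B\setminus E})\cup z|_E ,$$
where the union is taken term by term. By extendability the values
$z(b)$, $b\in B$, can be chosen one at a time so that all terms lie in
$\Phi$. On restriction to $B\setminus\{b\}$, the terms for $E$ and $E+b$
cancel whenever $b\notin E\neq\emptyset$. This leaves
$\Pi(\psi|_{B\setminus\{b\}})$. Finally put
$\Pi(\psi\circ\sigma)=(\Pi\psi)\circ\sigma$. This is well defined, since
$\psi\circ\sigma=\psi$ implies that $\sigma$ fixes $B$ pointwise.\done

The next lemma controls overlaps larger than a cell. Its proof asks for
many decompositions at once, indexed by an extra vertex, as in the
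treatment of large sets in [9].

\head{Lemma 2.2} Let $\Phi$ be an extendable complex on $\Theta(n)$
vertices. Let $G$ be a non-negative integer function on its cells which
is positive on every cell of every tile and satisfies (K2). Suppose that
$G$, extended by zero, is an integer combination of terms $\phi(H)$ in
which the injections $\phi:P\to V$ are arbitrary. Then $G$ is a sum of
tiles, any two of which have at most $a$ common vertices.

\head{Proof:} Applying Lemma 2.1 to the given combination yields (K1).

Add a label $*$, fixed by $\Sigma$, and a set $\Xi$ of
$\lfloor\delta n\rfloor$ new vertices, where $\delta>0$ is a small
constant. Let $\Phi^*$ consist of the maps in $\Phi$ and their extensions
by $*\mapsto\xi\in\Xi$. Cells will now have size $a+1$. Replace each $H$ by
$$H^*=\{B+*:B\in H\}\cup\{B'\subseteq P:|B'|=a+1\},$$
and add to the family the one-element sets $\{B'\}$ with $B'\subseteq P$
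and $|B'|=a+1$. We call the latter tiles \emph{fillers}.

On a cell obtained from $[\psi]$ by adding $*\mapsto\xi$, put
$G^*=G([\psi])$. For each $(a+1)$-set $U\subseteq V$, choose uniformly and
independently a bijection from an $(a+1)$-subset of $P$ onto $U$. Put
$G^*=1$ on its orbit if that orbit lies in $\Phi$, and $G^*=0$ on the
other cells with image $U$. Call $\phi\in\Phi$ with domain $P$
\emph{accepted} if $G^*=1$ on all its restrictions of size $a+1$. This
has a constant probability $\tau>0$, the same for all $\phi$.

To obtain (K1) for $G^*$, use the combination for $G$ once for each
$\xi$, and correct the cells without $*$ by fillers.

For (K2), give $(H^*,\phi\cup\{*\mapsto\xi\})$, with $\phi$ accepted,
$\tau^{-1}$ times the weight of $(H,\phi)$. A cell involving $*$ has
expected total weight $(1+o(1))G^*$. There are $O(n^i)$ sets $U$ with
$i\geq1$ vertices outside this cell, and each affects the total by
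$O(n^{-i})$. By the bounded differences inequality, with high
probability all these totals are within $o(1)$ of their means. A cell
without $*$ receives weight $O(\delta)$, which is at most $1/2$ for small
$\delta$. If $G^*=1$ on this cell, divide the missing weight equally
among its $\Theta(n^{p-a})$ fillers.

For $b=*$, condition (K3) follows from the positivity of $G$. For
$b\in P$, extendability gives $\Omega(n)$ candidates $z$. Each candidate
needs prescribed choices on $O(1)$ distinct sets $U$. These events have
probability bounded below and are independent for different $z$. So (K3)
holds with high probability by the Chernoff bound.

Apply Theorem 1.5, and keep the non-filler tiles with one fixed value of
$\xi$. They give a decomposition of $G$. No set $U$ lies in two of them,
because the values of $G^*$ on the cells with image $U$ have sum at most
$1$.\done

A \emph{flag} is a pair $(T,y)$ with $y\in A^n$ and
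$\Supp y\subseteq T\subseteq[n]$. Its \emph{size} is $|T|+\wt(y)$. It
\emph{contains} $(T',y')$ if $T'\subseteq T$ and $y$ agrees with $y'$ on
$\Supp y'$. We identify a word $x$ with the flag $(\Supp x,x)$. The
largest flag contained in two words $x,x'$ has size
\begin{equation}\label{meet}
\wt(x)+\wt(x')-d(x,x').
\end{equation}

Fix $w\geq d\geq3$ and put $\kappa=w-d+1$. By (\ref{meet}), two words of
weight $w$ have distance less than $d$ exactly when they contain a common
flag of size $w+\kappa$. Such a flag has $|T|=w-e$ and $\wt(y)=\kappa+e$
for some $e\geq0$, its \emph{type}. Flags of types $0$ and $1$ are called
\emph{tight}. An integer combination of words \emph{covers} a flag $t$
times if the coefficients of the words containing it have sum $t$.

The \emph{vertices} of $(T,y)$ are the coordinates in $T$ and the
non-zero symbols of $y$, coordinates and symbols being regarded as
different objects. The \emph{core} of $y$ is obtained by replacing by $0$
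every symbol that occurs only once. The \emph{pattern} of the flag is the
multiset of multiplicities of the non-zero symbols in the core. Its
\emph{excess} is its size minus its number of vertices, which depends
only on the pattern. A flag contained in a word $x$ either has the same
core as $x$ or has smaller excess.

A family $\X$ of nonempty flags of bounded size is \emph{thin} if, for
every set $U$, only $o(n)$ members of $\X$ have a vertex set consisting of
$U$ and one more vertex. A flag is \emph{$\X$-free} if it contains no
member of $\X$. A set of words of weight $w$ is \emph{spread} if, for each
$t$, any $w+\kappa-t$ vertices belong together to only $O(1)$ of its
words of excess $t$.

\head{Theorem 2.3} Let $\X$ be thin. Suppose that an integer combination
$\Psi$ of words of weight $w$ covers each $\X$-free tight flag once and
each other tight flag zero times. Then there is a spread set of $\X$-free
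words of weight $w$, at mutual distance at least $d$, which covers every
$\X$-free tight flag.

\head{Proof:} List the patterns of tight flags, including the empty
pattern, in order of non-increasing excess. We treat them in turn, in the
spirit of the cover-down method of [7]. Let $\pi$ be the current pattern
and $t$ its excess. Suppose that $C'$ is a spread set of $\X$-free words
with earlier patterns, at mutual distance at least $d$, covering all
$\X$-free tight flags with earlier patterns.

Enlarge $\X$ to $\X'$ by adding, for each $x\in C'$, the flags of size
$w+\kappa$ contained in $x$ that have smaller excess than $x$. Since $C'$
is spread, $\X'$ is thin. A word with pattern $\pi$ contains no flag with
an earlier pattern. So if it is $\X'$-free, it has distance at least $d$
from $C'$. The combination $\Psi'=\Psi-C'$ covers a tight flag with
pattern $\pi$ once if the flag is $\X'$-free, and zero times otherwise.
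It covers every tight flag of excess greater than $t$ zero times.

\emph{Removing unwanted repetitions.} Fix a core $\rho$ with pattern
$\pi$. Apply Lemma 2.1 with trivial group and with the coordinates
outside $\Supp\rho$ as labels. Here $\Phi^+$ consists of all maps into
$A^*$, and $\Phi$ of the injections avoiding the symbols of $\rho$. Take
the terms $\rho\cup x$ of $\Psi'$ that contain $\rho$, and replace each
by $\rho\cup\Pi x$.

For fixed $T$ and a fixed domain of $y$, the numbers of times the tight
flags $(T,\rho\cup y)$ are covered form an integer combination of the
maps $y$. The replacement applies $\Pi$ to this combination. Only maps in
$\Phi$ occur in it, since the others give excess greater than $t$. So it
is unchanged. All the new words have core exactly $\rho$. Summing over
$\rho$, we obtain a combination $\Psi_\pi$ of words with pattern $\pi$
which covers the tight flags with pattern $\pi$ just as $\Psi'$ does.

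\emph{The decomposition problem.} Partition $[w]$ so that the classes of
size at least two have the sizes listed in $\pi$. Let $P$ consist of the
$w$ positions and the $w-t$ classes. Let $\Sigma$ be the group of
permutations of $[w]$ preserving the partition, and put $a=w+\kappa-t$.

Consider an injection $\psi$ sending some positions to $[n]$ and some
classes to $A^*$. It defines a flag $(T,y)$: the set $T$ is the image of
the positions, and $y_{\psi(i)}$ is the image of the class of $i$, or $0$
if that is undefined. Let $\Phi$ now consist of the injections whose flags
are $\X'$-free. By thinness, any of them can be extended at a given new
label by all but $o(n)$ vertices of the appropriate kind. So $\Phi$ is an
extendable complex.

Say that an $a$-set $B\subseteq P$ has type $e$ if it contains $w-e$
positions, all classes of size at least two, and all positions of each
class that it contains. The cells of $\Phi$ with such domains correspond
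bijectively to the $\X'$-free flags of type $e$ and pattern $\pi$. Put
$G=1$ on these cells, for every $e$, and $G=2$ on all other cells of
$\Phi$. Let $\mathcal{H}$ consist of the set $H_0$ of all $a$-subsets of
$P$, and of a filler $\{B\}$ for each $B$ not of type $0$ or $1$. Then
$\Psi_\pi$, corrected by fillers, gives the integer combination required
in Lemma 2.2.

Give each $H_0$-tile weight $n^{a-p}/|\Sigma|$. The pointwise stabilizer
of a set of type $e$ has order $e!$. So a cell of type $e$ consists of
$|\Sigma|/e!$ maps and receives weight $1/e!+o(1)$. This is $1+o(1)$ for
tight cells and at most $1/2+o(1)$ for $e\geq2$. Cells without a type
receive at most $1+o(1)$. Dividing the missing weight of each non-tight
cell equally among its fillers gives (K2).

Apply Lemma 2.2 and take the words defined by the $H_0$-tiles. They cover
all $\X'$-free tight flags with pattern $\pi$, and they form a spread set
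because $G\leq2$. Suppose that two of them contain a common flag of size
$w+\kappa$. This flag has at most $a$ vertices, so it has excess $t$ and
the same core as both words. It then corresponds to a cell with $G=1$
which is used twice, a contradiction. Add these words to $C'$ and pass to
the next pattern.\done

\section{Bounds for Locally MDS Codes}

We first record the upper bounds. The argument is that of [6, 13],
expressed in terms of colourings.

\head{Theorem 3.1} Let $R\geq d\geq3$ and $q\geq2$. Then
$L_q(d,R)\leq q+d-2$. If $q-1$ has a prime factor $p\leq d-2$, then
$L_q(d,R)\leq q+d-3$ for odd $q$, and $L_q(d,R)\leq q+d-4$ for even $q$.

\head{Proof:} Put $g=q-1$, $v=d-2$ and $k=n-d+1$. Each $d$-set supports
$g$ codewords, and any two of them differ in all $d$ positions. For a
$v$-set $Z\subseteq\{3,\ldots,n\}$, take the codeword $c$ with support
$Z\cup\{1,2\}$ and $c_1=1$, and give $Z$ the colour $c_2$. The $k$ sets
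containing a given $(v-1)$-set have distinct colours. Hence $k\leq g$.

If $k=g$, each colour occurs once on the sets containing a given
$(v-1)$-set. If $k=g-1$, $g$ is odd and $v\geq2$, the sets containing a
given $(v-2)$-set yield a proper edge colouring of the complete graph on
$g$ vertices with $g$ colours. Each colour then occurs $(g-1)/2$ times.
In either case all colours occur equally often on the sets containing a
given $(v-p)$-set. So $g$ divides $k(k+1)\cdots(k+p-1)/p!$. This is
impossible when $p$ divides $g$, because $g$ is then the only factor of
the numerator divisible by $p$.\done

For the construction, put $u=d-3$ and $n=q+d-2-s$. We consider two cases:
$$\text{(I) } s=0 \text{ and } 1,2,\ldots,d-2 \text{ divide } q;
\qquad \text{(II) } s=2 \text{ and } d\geq4.$$
The letter $Y$ always denotes a set of $u$ coordinates. A \emph{clique}
is a function $K^u_Z$ with $|Z|=u+1$. An integer function on $u$-sets is
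\emph{divisible} if it is an integer combination of cliques. By Theorem
1.4 this is a system of congruences with moduli $1,\ldots,d-2$.

Let $F$ be an integer combination of words. Let $f_Z^F(y)$ be the total
coefficient of the words agreeing with $y$ outside $Z$. Let $b_Y^F(y)$ be
the total coefficient of the words differing from $y$ in at most one
position outside $Y$. There are $q+1-s$ such positions, so
\begin{equation}\label{ball}
b_Y^F(y)=\sum_{i\notin Y}f^F_{Y+i}(y)-(q-s)f^F_Y(y).
\end{equation}
If $C$ has distance at least $d$, then $b_Y^C(y)\leq1$, and
$f_Z^C(y)\leq1$ for $|Z|<d$.

As before, let $w\geq d$ and $\kappa=w-d+1$. Say that $C$ is \emph{ready
for weight $w$} if the following hold.

(a) $C$ is $(w-1)$-locally MDS, its words have weight less than $w$, and
its words of each non-zero weight form a spread set.

(b) In case (I), $b_Y^C(y)=1$ whenever $y$ has at most $\kappa$ non-zero
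entries outside $Y$. In case (II), the flags $(Y\cup\Supp y,y)$ with
$\wt(y)=\kappa$, $Y\cap\Supp y=\emptyset$ and $b_Y^C(y)=0$ form a thin
family.

The code $\{\mathbf{0}\}$ is ready for weight $d$. Suppose that $C$ is
ready for weight $w$. Let $\X_0$ consist of the flags of size
$\wt(c)+\kappa$ contained in a word $c\in C$. If $c$ has weight $w'<w$ and
excess $t$, such a flag has more than $w'+(w'-d+1)-t$ vertices. So $\X_0$
is thin by (a). Counting as in (\ref{meet}), we see that $(T,y)$ fails to
be $\X_0$-free exactly when
\begin{equation}\label{free}
\text{some $c\in C$ differs from $y$ in at most $\wt(y)-\kappa$ positions
outside $T\setminus\Supp y$.}
\end{equation}
In particular, the $\X_0$-free words of weight $w$ are those at distance
at least $d$ from $C$.

Let $J$ be a set of $\kappa+1$ coordinates and $V_J=[n]\setminus J$. A
\emph{point} of $J$ is a word with support $J$. A \emph{line} of $J$ is a
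word $\lambda$ with support $J\setminus\{j\}$ for some $j\in J$. We write
$y\in\lambda$ for the $q-1$ points agreeing with $\lambda$ outside $j$.
For $Y\subseteq V_J$, put
$$\varepsilon_y(Y)=1-b_Y^C(y),\qquad
m(Y,\lambda)=s\bigl(1-f^C_{Y+j}(\lambda)\bigr)-\bigl(1-b_Y^C(\lambda)\bigr).$$
The flags of type $1$ are the flags $(Y\cup J,y)$ with $y$ a point of $J$.
By (\ref{free}), $\varepsilon_y(Y)$ is $1$ if this flag is $\X_0$-free and
$0$ otherwise.

\head{Lemma 3.2} There is an integer combination $\Psi_0$ of words of
weight $w$ which covers each $\X_0$-free flag of type $0$ once and every
other flag of type $0$ zero times. If it covers $(Y\cup J,y)$ exactly
$\alpha_y(Y)$ times, then each $\alpha_y$ is divisible, and
\begin{equation}\label{line}
\sum_{y\in\lambda}\bigl(\varepsilon_y(Y)-\alpha_y(Y)\bigr)=m(Y,\lambda).
\end{equation}

\head{Proof:} Define integers $h_i$ by
$$\sum_{i\geq0}h_iX^i=(1-X)^{-1}(1+X+\cdots+X^{q-1})^{-(d-1)}.$$
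Fix a $w$-set $S$, and give each $x\in A^S$ the coefficient $h_i$, where
$i$ is the sum of its entries as integers. If any $d-1$ entries vary and
the others are fixed, the coefficients have sum $1$.

Subtract the codewords of $C$ supported in $S$. For $Z\subseteq S$ with
$|Z|=d-1$, the projection of the difference to $S\setminus Z$ is
$y\mapsto1-f_Z^C(y)$. By (a), it vanishes when $y$ has a zero entry in
$S\setminus Z$. Hence these projections do not change if, in every word,
we replace each zero in $S$ by $1$. Let $\Psi_0$ be the sum of the
resulting combinations over all $S$. The first assertion follows from
(\ref{free}).

We have $\alpha_y=\sum_Zf_Z^{\Psi_0}(y)K_Z^u$, summed over the
$(u+1)$-sets $Z\subseteq V_J$, so $\alpha_y$ is divisible. Put
$F=C+\Psi_0$. Since the words of $\Psi_0$ have weight $\kappa+u+2$,
$$b_Y^F(y)=b_Y^C(y)+\alpha_y(Y),\qquad b_Y^F(\lambda)=b_Y^C(\lambda),
\qquad f^F_{Y+j}(\lambda)=f^C_{Y+j}(\lambda).$$
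Also $f_Z^F(\lambda)=1$ whenever $|Z|=d-1$, by (a) and the first
assertion. Summing (\ref{ball}) over all $q$ values in position $j$ gives
$$b_Y^F(\lambda)+\sum_{y\in\lambda}b_Y^F(y)
=\sum_{i\notin Y+j}f^F_{Y+i+j}(\lambda)+sf^F_{Y+j}(\lambda)
=q-s+sf^C_{Y+j}(\lambda).$$
This is (\ref{line}).\done

Next we choose the flags of type $1$ that will be left uncovered.

\head{Lemma 3.3} For all $J$ and all points $y$ of $J$, there are
$\{0,1\}$-valued functions $\ell_y\leq\varepsilon_y$ such that:

(1) $\varepsilon_y-\ell_y$ is divisible;

(2) $\sum_{y\in\lambda}\ell_y(Y)=m(Y,\lambda)$ for every line $\lambda$
and every $Y\subseteq V_J$;

(3) the flags $(Y\cup J,y)$ with $\ell_y(Y)=1$ form a thin family.

\head{Proof:} In case (I) we have $m=0$, and we take $\ell_y=0$. Consider
$1-b_Y^C(y)$ as a function on all $u$-subsets of $[n]$. By (\ref{ball}) it
equals
$$\sum_{i\notin Y}\bigl(1-f^C_{Y+i}(y)\bigr)-q\bigl(1-f^C_Y(y)\bigr).$$
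The first term is a combination of cliques, and the second is divisible
by the assumption on $q$. By (b), the function vanishes when $Y$ meets
$J$. So its restriction $\varepsilon_y$ satisfies the congruences of
Theorem 1.4 on $V_J$.

Now consider case (II), and fix $J$. The letters $I$ and $Z$ will denote
subsets of $V_J$ of sizes $u-1$ and $u+1$. Put
$\partial x(I)=\sum_{Y\supset I}x(Y)$. Then
$\partial K_Z^u=2K_Z^{u-1}$. By Theorem 1.4, an integer function $x$ with
$\partial x=0$ is divisible. We will build $\ell_y$ from single $u$-sets,
whose $\partial$ is prescribed so as to give (1), and from cliques, which
make up the sums in (2).

A \emph{pair} is $(T,y)$ with $T\subseteq V_J$, $|T|\leq u+1$ and
$\Supp y\subseteq J$. We regard it as the subset
$T\cup\{(j,y_j):y_j\neq0\}$ of the vertex set $V_J\cup(J\times A^*)$. Call
it \emph{open} if the flag $(T\cup J,y)$ is $\X_0$-free. The empty pair is
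open, subsets of open pairs are open, and all but $o(n)$ of the
one-vertex extensions of an open pair are open. From now on $y$ denotes a
point. By (\ref{free}), $m(Y,\lambda)=0$ if $(Y,\lambda)$ is not open. If
it is open, then $m(Y,\lambda)=2$, except on the thin family in (b), where
$m(Y,\lambda)=1$.

\emph{Prescribing $\partial$.} Mark each open pair $(I,y)$ independently
with probability $1/\log n$. With high probability every pair has $o(n)$
marked one-vertex extensions. Also, with high probability, for each open
$(I,y)$ there is $Z\supset I$ such that $(I',y)$ is marked for all other
$(u-1)$-subsets $I'$ of $Z$. Indeed, there are $\Omega(n)$ open pairs
$(Z,y)$ with the sets $Z\setminus I$ disjoint, and they succeed
independently with probability $(\log n)^{-O(1)}$. Fix a marking with both
properties.

Put $D^0_y(I)=0$ if $(I,y)$ is not open. For an open pair, put
$D_y^0(I)=1$ if $\partial\varepsilon_y(I)$ is odd, and otherwise choose
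$D_y^0(I)\in\{0,2\}$ uniformly and independently. Thus $D_y^0(I)$ has the
parity of $\partial\varepsilon_y(I)$, and it has mean $1$ on every open
pair, whatever that parity is.

Let $\Lambda$ be the integer span of the $K_Z^{u-1}$. The integer function
$(\partial\varepsilon_y-D^0_y)/2$ is supported on open pairs. By the second
property of the marking, it is congruent modulo $\Lambda$ to a function
$E_y$ supported on marked pairs. By Theorem 1.4 we may reduce its values so
that $0\leq E_y<(u+1)!$. Put $D_y=D^0_y+2E_y$. Then
\begin{equation}\label{deg}
D_y=\partial(\varepsilon_y-\beta_y)\quad\text{for some divisible }\beta_y.
\end{equation}

\emph{The decomposition problem.} Fix a constant $0<\eta<1$. Define a
bounded function $\theta$ on pairs by
$$\theta(Y,\lambda)=m(Y,\lambda)/2,\qquad \theta(I,y)=D_y(I),\qquad
\theta(Y,y)=\begin{cases}1/\eta&\text{with probability }\eta,\\
0&\text{otherwise,}\end{cases}$$
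the last choices being independent of each other and of all earlier ones.
Put $\theta=1$ on all other pairs. Let $W(Z,y)$ be the product of $\theta$
over all subsets of $(Z,y)$ if $(Z,y)$ is open, and $0$ otherwise.

Take the disjoint union $P=[u+1]\sqcup J$, let $\Sigma$ be the symmetric
group on $[u+1]$, and put $a=u+\kappa$, so that $p=a+2$. Let $\Phi$ consist
of the injections sending labels in $[u+1]$ to $V_J$ and each label
$j\in J$ to $\{j\}\times A^*$, whose image is an open pair with $\theta>0$
on all its subsets. Define $G$ by
$$G(Y,\lambda)=m(Y,\lambda),\qquad G(I,y)=D_y(I),$$
and $G=0$ on all other cells. Then $G$ vanishes outside $\Phi$.

There are two kinds of tile. Let $H_1$ consist of the sets obtained by
deleting one label from $[u]\sqcup J$. An $H_1$-tile singles out a pair
$(Y,y)$, and its cells are the $(Y,\lambda)$ with $y\in\lambda$ and the
$(I,y)$ with $I\subset Y$. Let $H_2$ consist of the sets obtained from $P$
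by deleting one label of $[u+1]$ and one of $J$. An $H_2$-tile with image
$(Z,y)$ has the cells $(Y,\lambda)$ with $Y\subset Z$ and $y\in\lambda$.
The function $G$ is positive on all cells of all tiles. For each $y$, take
terms $\phi(H_1)$ with coefficients $\varepsilon_y-\beta_y$, and terms
$\phi(H_2)$ whose cliques have sum $\beta_y-\alpha_y$. By (\ref{line}) and
(\ref{deg}) their total is $G$. This is the integer combination required
in Lemma 2.2.

Given a fixed number of open pairs and a new label, all but $o(n)$ new
vertices keep the pairs open. For each such vertex, all new subsets have
$\theta>0$ provided that $O(1)$ of the random values $D_y^0(I)$ and
$\theta(Y,y)$ are positive. These events have probability bounded below
and are independent for different vertices. So $\Phi$ is extendable with
high probability.

We claim that with high probability every cell $c=(Y,\lambda)$ or
$c=(I,y)$ of $\Phi$ satisfies
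\begin{equation}\label{reg}
\sum_{(Z,y)\supset c}W(Z,y)=(1+o(1))\,\theta(c)N_c,
\end{equation}
where $N_c=n^2$ in the first case and $N_c=n^2/2$ in the second. The sum
has $(1+o(1))N_c$ bounded terms, each with the factor $\theta(c)$. Discard
the terms for which $(Z,y)$ is not open, or has a subset other than $c$
which is marked or has $m=1$. There are $o(n^2)$ of them. After removing
$\theta(c)$, each remaining term is a product of independent bounded
variables of mean $1$. Of these variables, $O(n)$ occur in $O(n)$ terms
each, and $O(n^2)$ occur in $O(1)$ terms each. The bounded differences
inequality and a union bound prove (\ref{reg}).

Give an $H_1$-tile with image $(Z,y)$ the weight $W(Z,y)/(u!\,n^2)$, and an
$H_2$-tile the weight $W(Z,y)/((u+1)!\,n^2)$. By (\ref{reg}), a cell
$(Y,\lambda)$ receives $(1+o(1))m(Y,\lambda)/2$ from each kind of tile. A
cell $(I,y)$ receives $(1+o(1))D_y(I)$, because there are two sets $Y$
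between $I$ and $Z$. Hence (K2) holds.

Apply Lemma 2.2. Let $x_y(Y)$ count the chosen $H_1$-tiles that single out
$(Y,y)$. Let $\ell_y$ be $x_y$ plus the cliques $K_Z^u$ of the chosen
$H_2$-tiles with image $(Z,y)$. A pair $(Y,y)$ has $a+1$ vertices, so it
lies in at most one chosen tile, and only if it is open. Thus
$0\leq\ell_y\leq\varepsilon_y$. The cells $(Y,\lambda)$ give (2). The cells
$(I,y)$ give $\partial x_y=D_y$. By (\ref{deg}),
$\partial(\varepsilon_y-\beta_y-x_y)=0$, and (1) follows.

All failure probabilities above are smaller than any fixed power of $1/n$,
so the choices can be made for all $J$ together. For any set $U$, there are
$O(n)$ flags of type $1$ whose vertex set is $U$ and one more vertex. With
high probability, for every $U$ only $O(\eta n)$ of them have
$\theta(Y,y)>0$, with an implied constant independent of $\eta$. These
include all those with $\ell_y(Y)=1$. The construction works for every
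fixed $\eta$ once $n$ is large. Letting $\eta$ tend to zero sufficiently
slowly gives (3).\done

\head{Theorem 3.4} Fix $R\geq d$. In cases (I) and (II), for all
sufficiently large $q$, there is an $R$-locally MDS code of distance $d$
and length $q+d-2-s$.

\head{Proof:} It suffices to extend a code $C$ ready for weight $w$ to one
ready for weight $w+1$. Take $\Psi_0$, $\alpha_y$ and $\ell_y$ from Lemmas
3.2 and 3.3, and put $\Delta_y=\varepsilon_y-\ell_y-\alpha_y$. Each
$\Delta_y$ is divisible, and $\sum_{y\in\lambda}\Delta_y=0$ on every line.

Fix $J$. For each point $y$ with no entry equal to $1$, write
$\Delta_y=\sum_Z\mu(Z,y)K_Z^u$, where $Z$ runs over the $(u+1)$-subsets of
$V_J$ and the $\mu(Z,y)$ are integers. For $E\subseteq J$, let $y[E\cup Z]$
be the word obtained from $y$ by setting all entries in $E\cup Z$ equal to
$1$. It has weight $w$. Put
$$\Psi_J=\sum_{y,Z}\mu(Z,y)\sum_{E\subseteq J}(-1)^{|E|}\,y[E\cup Z].$$
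The inner sum covers a flag $(T,y')$ zero times unless
$J\subseteq\Supp y'$. So the only tight flags affected by $\Psi_J$ are the
flags $(Y\cup J,y')$ with $y'$ a point of $J$. The number of times such a
flag is covered has sum zero along every line, and it equals
$\Delta_{y'}(Y)$ when $y'$ has no entry $1$. By induction on the number of
entries equal to $1$, it equals $\Delta_{y'}(Y)$ for every point $y'$.

Let $\X$ be $\X_0$ together with the thin family in Lemma 3.3(3). Then
$\Psi_0+\sum_J\Psi_J$ covers $(Y\cup J,y)$ exactly
$\varepsilon_y(Y)-\ell_y(Y)$ times, and it satisfies the hypothesis of
Theorem 2.3. Let $C^+$ be $C$ together with the words supplied by that
theorem. It has distance at least $d$.

Let $|S|=w$, and let $Z\subseteq S$ have size $d-1$. Every
$y\in A^{S\setminus Z}$ is the restriction of a word of $C^+$ supported in
$S$. This follows from (a) if $y$ has a zero entry. Otherwise $(S,y)$ has
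type $0$, and it is either covered by a new word or satisfies
(\ref{free}). The word is unique by the distance condition. So exactly
$q^\kappa$ codewords are supported in $S$, and (a) holds for $C^+$.

Finally, $b_Y^{C^+}(y)=1-\ell_y(Y)$ for every point $y$ of $J$ and every
$Y\subseteq V_J$. This gives (b), since $\ell_y=0$ in case (I).\done

Theorem 1.3 follows from Theorems 3.1 and 3.4, since for $d=3$ case (I)
applies to every $q$. We note three consequences.

\head{Corollary 3.4.1} For fixed $R\geq d\geq6$ and every sufficiently
large prime $q$, there is an $R$-locally MDS code of distance $d$ and
length $q+d-4>q+1$ over $\mathbb{F}_q$. No linear code has these
properties.

\head{Proof:} A linear example would be an MDS code of dimension $q-3$,
contrary to Theorem 1.1.\done

An $(n,w)_q$ MDS constant-weight code has length $n$, weight $w$, distance
$w$, and $q-1$ words on every support of size $w$. Wang, Etzion and Shi
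[11] ask for the least $q$ for which one exists, denoted $q_m(w,n)$. They
also ask for the least value $q_s(w,n)$ from which on one exists for every
$q$. For $w\geq3$ it is known that $q_m(w,n)\geq n-w+2$, and Reed--Solomon
codes give examples for prime powers $q\geq n-1$.

\head{Corollary 3.4.2} For fixed $w\geq3$ and all sufficiently large $n$,
$$n-w+2\leq q_m(w,n)\leq q_s(w,n)\leq n-w+4.$$

\head{Proof:} For $q\geq n-w+4$, apply Theorem 1.3 with $R=d=w$, and take
the words of weight $w$ supported in the first $n$ coordinates.\done

\head{Corollary 3.4.3} For fixed $R$ and every sufficiently large integer
$q$, there is a $q$-ary code of length $q+1$ and distance $3$ such that
every word of weight at most $R$ is within distance $1$ of exactly one
codeword.

\head{Proof:} This is condition (b) in case (I) with $d=3$, where
$Y=\emptyset$.\done

\section{Conclusion}

For fixed $R\geq d\geq3$ and large $q$, we have determined $L_q(d,R)$ to
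within $2$, and exactly for the two classes of alphabet sizes in Theorem
1.3. Consider an argument which uses only the minimum distance and the MDS
property on at most $R$ coordinates around one codeword, as the proofs of
Theorem 1.2 do. For large $q$ it cannot exclude the length $q+d-4$, and so
for $d\geq6$ it cannot prove the Main Conjecture for non-linear codes. For
linear codes the same information already implies the full MDS property.

Our construction needs $R$ to be fixed as $q$ grows, so it gives no
counterexample to the Main Conjecture itself. Two questions remain. The
first is the exact value of $L_q(d,R)$ for the other large $q$; for odd
$q$ and $d\geq4$ it is $q+d-4$ or $q+d-3$. The second is how fast $R$ may
grow with $q$ while $L_q(d,R)$ still exceeds $q+2$.

\begin{thebibliography}{99}

\bibitem{1} T. Alderson, Length-maximal codes over arbitrary alphabets:
structure, distance distributions, and nonexistence, arXiv:2604.03784.

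\bibitem{2} S. Ball, On sets of vectors of a finite vector space in which
every subset of basis size is a basis, J. Eur. Math. Soc. 14 (2012),
733--748.

\bibitem{3} A. A. Bruen and R. Silverman, On the nonexistence of certain
M.D.S. codes and projective planes, Math. Z. 183 (1983), 171--175.

\bibitem{4} K. A. Bush, Orthogonal arrays of index unity, Ann. Math.
Statist. 23 (1952), 426--434.

\bibitem{5} M. El-Khamy and R. J. McEliece, The partition weight enumerator
of MDS codes and its applications, Proc. IEEE Int. Symp. Inform. Theory,
2005.

\bibitem{6} T. Etzion, Optimal constant weight codes over $Z_k$ and
generalized designs, Discrete Math. 169 (1997), 55--82.

\bibitem{7} S. Glock, D. K\"uhn, A. Lo and D. Osthus, The existence of
designs via iterative absorption: hypergraph $F$-designs for arbitrary $F$,
Mem. Amer. Math. Soc. 284 (2023).

\bibitem{8} J. E. Graver and W. B. Jurkat, The module structure of integral
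designs, J. Combin. Theory Ser. A 15 (1973), 75--90.

\bibitem{9} P. Keevash, The existence of designs II, arXiv:1802.05900.

\bibitem{10} P. Keevash, Coloured and directed designs, in: Building
Bridges II, Springer, 2019; arXiv:1807.05770.

\bibitem{11} X. Wang, T. Etzion and M. Shi, Alphabet sizes of MDS-like
constant-weight codes, arXiv:2612.26472.

\bibitem{12} R. M. Wilson, The necessary conditions for $t$-designs are
sufficient for something, Utilitas Math. 4 (1973), 207--215.

\bibitem{13} J. Yang and Y. Zhang, On the upper bounds of MDS codes, arXiv
preprint, April 2009.

\bibitem{14} MDS conjecture in characteristic at least five, preprint,
arXiv:2612.20692.

\end{thebibliography}

\end{document}
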